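\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Anchored Gradient Descent-Ascent with Positive Step Sizes:\\ Strong Convergence and Nearly Optimal Residual Decay}
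\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard anchored methods with residual decay $O(k^{-1})$ rely on an extra-gradient point or on a stored gradient. We show that for convex-concave minimax problems, with smooth nonlinear coupling and arbitrary convex constraints or regularizers, both can be dropped at the price of a logarithm. It suffices that the players take turns, and that each turn consists of proximal gradient steps whose positive step sizes first double and then halve. With an anchor term, the iterates converge strongly to the projection of the anchor onto the solution set, and the residual after $k$ gradient evaluations is $O(k^{-1}\log k)$. The rate available in the literature for anchored gradient descent-ascent is $O(k^{-1/2})$. Without an anchor, the same step sizes solve strongly convex-concave problems with $O(\kappa\log\kappa\,\log\frac1\epsilon)$ evaluations, and we prove that no repeated pattern of positive step sizes does better.
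\end{abstract}

\section{Introduction}

Gradient descent-ascent (GDA) goes back to Arrow, Hurwicz and Uzawa \cite{ahu} and is the simplest method for minimax games: each player takes gradient steps on its own loss. Let $H$ and $K$ be real Hilbert spaces and consider
\begin{equation}\label{eq:problem}
\min_{x\in H}\max_{y\in K}\ \cL(x,y):=p(x)+f(x,y)-q(y)\,,
\end{equation}
where $f\colon H\times K\to\R$ is convex-concave with $L$-Lipschitz continuous gradient, and $p,q$ are proper, convex and lower semicontinuous. The saddle points of $\cL$ are the zeros of
\[
M(x,y):=\big(\nabla_xf(x,y)+\partial p(x)\big)\times\big(-\nabla_yf(x,y)+\partial q(y)\big)\,,
\]
and the \emph{residual} of a point $z=(x,y)$ is $\res(z):=\dist(0,M(z))$.

The flow of $-M$ need not converge. A vanishing pull $\varepsilon(t)(z-v)$ towards an \emph{anchor} $v=(v_x,v_y)$, the continuous time counterpart of Halpern's iteration \cite{halpern}, repairs this. It yields strong convergence to the projection of $v$ onto $\zer M$ \cite{cps} and, for a suitable $\varepsilon$, a residual of order $t^{-1}$ \cite{bn}. Explicit methods with the corresponding rate $O(k^{-1})$, which is optimal \cite{yr}, were obtained by anchoring the Extra-Gradient method \cite{yr,lk,coz} or Popov's method \cite{tl}. Bo\c t and Chenchene \cite{bc} proved strong convergence and residual rates for an anchored Extra-Gradient method with a general sequence of anchor parameters.

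As pointed out in \cite{bc}, each of the two families pays a price. Extra-Gradient schemes evaluate the operator a second time, at an auxiliary point, while Popov-type schemes carry an additional variable. In the terminology of Ryu \cite{ryu}, the former are not \emph{frugal} and the latter do not have \emph{minimal lifting}. The scheme with both properties is anchored GDA,
\begin{equation}\label{eq:gda}
\left\{\begin{aligned}
x^{k+1}&=\prox_{\lambda_x^kp}\big(x^k-\lambda_x^k\nabla_xf(x^k,y^k)-\lambda_x^k\varepsilon^k(x^k-v_x)\big)\,,\\
y^{k+1}&=\prox_{\lambda_y^kq}\big(y^k+\lambda_y^k\nabla_yf(x^k,y^k)-\lambda_y^k\varepsilon^k(y^k-v_y)\big)\,,
\end{aligned}\right.
\end{equation}
where $\lambda_x^k,\lambda_y^k,\varepsilon^k\geq0$ and a zero step leaves the variable unchanged. The guarantees for \eqref{eq:gda} in the literature are polynomially worse than the optimal ones, see Table~\ref{tab:methods}. With $\lambda_x^k=\lambda_y^k$ it was studied by Ryu, Yuan and Yin \cite{ryy}, and the rate $O(k^{-1/2})$ was reached only recently \cite{chen,surina,cz}.

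Alternating between the players is known to help. Suppose that $f$ is $\mu$-strongly convex-concave, $p=q=0$, and let $\kappa:=L/\mu$. Alternation lowers the dependence of the complexity on $\kappa$ from $\kappa^2$ to $\kappa^{3/2}$ \cite{lcy}, and locally to the optimal order $\kappa$ \cite{zwlg,zhz}. Without strong convexity, the classical rate $O(k^{-1/2})$ for the gap of the averaged iterates \cite{no} improves to $O(k^{-1})$ in bilinear games \cite{bgp,nan}. For nonlinear coupling, other alternating methods reach about $k^{-2/3}$, with constants depending on the dimension \cite{hait}.

The work closest in spirit to ours is that of Shugart and Altschuler \cite{sa}, who showed that step sizes alone can replace the extra-gradient step. For nonlinear problems their schedules are random, and they recover the rates of the unanchored Extra-Gradient method. Their mechanism is the cancellation between positive and \emph{negative} steps, and their results concern unconstrained problems.

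\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Method} & \textbf{Ingredient beyond \eqref{eq:gda}} & \textbf{Residual} & \textbf{Strongly convex-concave}\\
\midrule
Extra-Gradient \cite{yr,lk,coz,bc} & auxiliary point & $O(k^{-1})$ & $\kappa$\\
Popov \cite{tl} & stored gradient & $O(k^{-1})$ & $\kappa$\\
Slingshot GDA \cite{sa} & negative steps & $O(k^{-1/2})$, best iterate & $\kappa$\\
Simultaneous GDA \cite{chen,surina,cz} & none & $O(k^{-1/2})$ & $\kappa^2$\\
Alternating GDA \cite{lcy} & none & -- & $\kappa^{3/2}$\\
This paper & none & $O(k^{-1}\log k)$ & $\kappa\log\kappa$\\
\bottomrule
\end{tabular}
\caption{Guarantees for nonlinear coupling. The residual rates refer to the anchored methods, except for \cite{sa}. The last column is the factor multiplying $\log\frac1\epsilon$ in the complexity of the unanchored method.}
\label{tab:methods}
\end{table}

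In this paper we show that \eqref{eq:gda} itself, with a deterministic schedule, is optimal up to one logarithm on the whole class \eqref{eq:problem}. For a \emph{depth} $n\geq1$ let $S:=2n$ and
\begin{equation}\label{eq:weights}
(w_1,\dots,w_S):=\frac{1}{2^{n+1}-2}\,\big(1,2,\dots,2^{n-1},2^{n-1},\dots,2,1\big)\,.
\end{equation}
In a \emph{turn}, one player takes the steps $\theta w_1,\dots,\theta w_S$ while the other rests. These steps add up to $\theta$, a small multiple of $1/L$, so a turn does not attempt to solve an inner problem. A \emph{round} is a turn of $x$ followed by a turn of $y$. Algorithm~\ref{alg:main} groups the rounds into \emph{stages}. Its parameters are required to satisfy
\begin{equation}\label{eq:parameters}
\lim_{n\to+\infty}\varepsilon_n=0\,,\qquad \tfrac12\varepsilon_n\leq\varepsilon_{n+1}\leq\varepsilon_n\,,\qquad \theta(L+\varepsilon_{n_0})\leq c_0\,,\qquad \theta\varepsilon_{n_0}2^{n_0}\geq\alpha_0\,,
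\end{equation}
where $c_0$ and $\alpha_0$ are absolute constants fixed in Section~\ref{sec:lemmas}. We write $z^k$ for the pair $(x,y)$ after $k$ single steps, so that $k$ counts \emph{every} evaluation of a partial gradient.

\begin{algorithm}[t]
\caption{Anchored alternating GDA}\label{alg:main}
Pick $(x,y)=z^0\in\dom M$, $v\in H\times K$, $n_0\geq1$, and $\theta>0$, $(\varepsilon_n)_{n\geq n_0}$ satisfying \eqref{eq:parameters}\\
\For{$n=n_0,n_0+1,\dots$}{
Take the weights \eqref{eq:weights} of depth $n$ and repeat the following round $2^n$ times:\\
\quad for $s=1,\dots,2n$: \ $x\leftarrow\prox_{\theta w_sp}\big(x-\theta w_s\nabla_xf(x,y)-\theta w_s\varepsilon_n(x-v_x)\big)$\\
\quad for $s=1,\dots,2n$: \ $y\leftarrow\prox_{\theta w_sq}\big(y+\theta w_s\nabla_yf(x,y)-\theta w_s\varepsilon_n(y-v_y)\big)$
}
\end{algorithm}

\subsection{Contribution}
\begin{itemize}
\item We prove that Algorithm~\ref{alg:main} converges strongly to the projection of $v$ onto $\zer M$, with residual $O(\varepsilon_n)$ throughout stage $n$, cf.~Theorem~\ref{thm:main}. For $\varepsilon_n=\frac{\alpha}{\theta2^n}$ this gives $\res(z^k)=O(k^{-1}\log k)$, cf.~Corollary~\ref{cor:linear}.
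\item Without an anchor, the same step sizes give the complexity $O(\kappa\log\kappa\,\log\frac1\epsilon)$ for strongly convex-concave problems, and an ergodic gap $O(k^{-1}\log k)$ in general, cf.~Corollaries~\ref{cor:strong} and~\ref{cor:ergodic}. All these upper bounds allow constraints and are independent of the dimension.
\item We prove that $\kappa\log\kappa$ is the exact order for alternating GDA with a repeated pattern of positive steps. No pattern, of any length, removes the logarithm, cf.~Theorem~\ref{thm:lower}.
\end{itemize}

\subsection{Background and Preliminaries}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz continuous. We call $f$ \emph{$\mu$-strongly convex-concave} if $f-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave. We use the following standard facts, see \cite{book}. The gradient of an $L$-smooth convex function is $\frac1L$-cocoercive. If $\phi$ is $L$-smooth and $A\leq\phi$ is an affine function with slope $a$, the descent lemma applied to $\phi-A\geq0$ gives
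\begin{equation}\label{eq:minorant}
\|\nabla\phi(u)-a\|^2\leq2L\,(\phi-A)(u)\quad\text{for all }u\,.
\end{equation}
The operator $M$ is maximal monotone. If $f$ is $\mu$-strongly convex-concave with $\mu>0$, then $M$ has a unique zero $z^*$, and $\mu\|z-z^*\|\leq\res(z)$ for all $z$. If $\zer M\neq\emptyset$ and $z^*$ is the projection of $v$ onto $\zer M$, the unique zero $z_\varepsilon^*$ of $M+\varepsilon(I-v)$ satisfies
\begin{equation}\label{eq:tikhonov}
\|z_\varepsilon^*-v\|\leq\|z^*-v\|\,,\qquad z_\varepsilon^*\to z^*\ \text{ strongly as }\varepsilon\downarrow0\,,
\end{equation}
see \cite[Chapter 23]{book}. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Continuous Time Analysis}

As in \cite{bc}, the continuous time argument tells us what to look for. This section is only motivation and is not used in the proofs. Let $p=q=0$ and $\dot z=-M(z)$. For a lag $\tau>0$, the accumulated monotonicity gap is a boundary term:
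\begin{align*}
0\leq\cE(\tau)&:=\int_0^t\ip{M(z(s+\tau))-M(z(s))}{z(s+\tau)-z(s)}\,ds\\
&\phantom{:}=\tfrac12\|z(\tau)-z(0)\|^2-\tfrac12\|z(t+\tau)-z(t)\|^2\,.
\end{align*}
Dividing by $\tau^2$ and letting $\tau\to0$ shows that the residual does not increase, and that it decays if $M$ is strongly monotone.

Alternating schemes satisfy the same identity with one more term on the right, namely the sum of the linearization errors made in all turns (Lemma~\ref{lem:lag}). This sum could grow with the number of turns. However, it does not depend on $\tau$, and it equals $\cE(1)$. It is therefore enough to show that $\cE(1)$ is a small fraction of an average of $\cE(\tau)$ over large lags.

Two facts make this possible. First, the weights \eqref{eq:weights} sample every part of a turn, including its ends, with proportional weight. This bounds the linearization error by increments of certain affine functions along the trajectory (Lemma~\ref{lem:sampling}). Second, small gaps force $\nabla f$ to commute approximately with averaging (Lemma~\ref{lem:averaging}), so the trajectory has almost no high frequencies. As in Bernstein's inequality, the increments of these affine functions are then much smaller than their values, which the gaps control.

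Lemma~\ref{lem:averaging} is a saddle function version of the transportation formula of Burachik, Sagastiz\'abal and Svaiter \cite{bss}. Combining convexity inequalities at all lags through a summable kernel is in the spirit of the multipliers of Zames and Falb \cite{zf}.

\section{A General Framework for Alternating Gradient Descent-Ascent}\label{sec:framework}

Stage $n$ of Algorithm~\ref{alg:main} is the unanchored method applied to
\begin{equation}\label{eq:regularized}
f(x,y)+\tfrac{\varepsilon_n}2\|x-v_x\|^2-\tfrac{\varepsilon_n}2\|y-v_y\|^2\,,
\end{equation}
which is $(L+\varepsilon_n)$-smooth and $\varepsilon_n$-strongly convex-concave. We therefore study first $N\leq2^{n+1}$ turns of depth $n$ \emph{without anchor}, for an $L$-smooth and $\mu$-strongly convex-concave $f$ with $0\leq\mu\leq L$. Multiplying $\cL$ by $\theta$, we assume until Corollary~\ref{cor:stage} that
\[
\theta=1\qquad\text{and}\qquad L\leq\tfrac14\,.
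\]

We use a notation that treats the players alike. Let $z_t=(x_t,y_t)$ be the point reached after $t$ rounds, and set $u_{2t}:=x_t$, $u_{2t+1}:=y_t$. Turn $j\geq1$ replaces $u_{j-1}$ by $u_{j+1}$ while the opponent rests at $u_j$. Put $F(x,y):=f(x,y)$ and $F(y,x):=-f(x,y)$, and let $P$ be $p$ on $H$ and $q$ on $K$. Then $F$ is antisymmetric, convex in its first argument and concave in its second. We write $\nabla F$ for the gradient in the first argument, and
\[
F_j:=F(\cdot,u_j)\,,\qquad\Phi_j:=F_j+P\,.
\]
Turn $j$ starts at $\xi^0=u_{j-1}$, ends at $\xi^S=u_{j+1}$, and reads
\[
\xi^s=\xi^{s-1}-w_sg^s\,,\qquad g^s=a^s+b^s\,,\qquad a^s=\nabla F_j(\xi^{s-1})\,,\qquad b^s\in\partial P(\xi^s)\,.
\]
Fix any $\nu_0\in\partial P(u_0)$ and $\nu_1\in\partial P(u_1)$, and let $\nu_{j+1}:=b^S\in\partial P(u_{j+1})$. We also set $b^0:=\nu_{j-1}$ and $a^{S+1}:=\nabla F_j(\xi^S)$. The residual after $j$ turns is at most $\rho_j$, where
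\[
\rho_j^2:=\|\nabla F(u_j,u_{j+1})+\nu_j\|^2+\|\nabla F(u_{j+1},u_j)+\nu_{j+1}\|^2\,,\qquad\bar\rho:=\max_{0\leq j\leq N}\rho_j\,.
\]

Each step provides the affine minorants
\[
A^s:=F_j(\xi^{s-1})+\ip{a^s}{\cdot-\xi^{s-1}}\leq F_j\,,\qquad B^s:=P(\xi^s)+\ip{b^s}{\cdot-\xi^s}\leq P\,.
\]
We denote by $a_j,b_j,g_j,A_j,B_j$ the averages over turn $j$, for instance $a_j:=\sum_sw_sa^s$, and by $V_j(a),V_j(b),V_j(g)$ the variances, for instance $V_j(a):=\sum_sw_s\|a^s-a_j\|^2$. Thus $\ell_j:=A_j+B_j$ is an affine minorant of $\Phi_j$ with slope $g_j=u_{j-1}-u_{j+1}$. The \emph{speed} $\sigma_j$ and the \emph{linearization error} $e_j$ of the turn are defined by
\[
\sigma_j^2:=\sum_sw_s\|g^s\|^2=\|g_j\|^2+V_j(g)\,,\qquad e_j:=(\Phi_j-\ell_j)(u_{j-1})+(\Phi_j-\ell_j)(u_{j+1})\geq0\,.
\]

\subsection{Technical Lemmas}\label{sec:lemmas}

We start with elementary properties of proximal gradient steps.

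\begin{lemma}[One turn]\label{lem:turn}
For $1\leq j\leq N$ the following hold.
\begin{enumerate}
\item[(i)] $\|a^s+b^{s-1}\|\geq\|g^s\|\geq\|a^{s+1}+b^s\|$ for $1\leq s\leq S$. Moreover, $\rho_j$ and the residuals of all iterates of turn $j$ are at most $(1+L)\rho_{j-1}$.
\item[(ii)] $\Phi_j(u_{j-1})-\Phi_j(u_{j+1})\geq(1-\frac L2)\sigma_j^2$.
\item[(iii)] $P(u_{j-1})-P(u_{j+1})\geq\ip{b_j}{g_j}+\frac12\big(V_j(b)+V_j(g)-V_j(a)\big)$.
\item[(iv)] $V_j(a)\leq2Le_j$ and $\mu\|g_j\|^2\leq4e_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The monotonicity of $\partial P$ gives $\ip{b^s-b^{s-1}}{g^s}\leq0$, that is, $\|g^s\|^2\leq\ip{a^s+b^{s-1}}{g^s}$. Cocoercivity and $w_sL\leq2$ give $2\ip{a^{s+1}-a^s}{g^s}\leq-\|a^{s+1}-a^s\|^2$, that is, $\|a^{s+1}+b^s\|\leq\|g^s\|$. Hence the moving player's component of the residual stays below $\|a^1+b^0\|\leq\rho_{j-1}$. The resting player's component changes by at most $L\|\xi^s-\xi^0\|\leq L\rho_{j-1}$.

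(ii), (iii) Sum over $s$ the inequalities
\[
P(\xi^{s-1})-P(\xi^s)\geq w_s\ip{b^s}{g^s}\,,\qquad F_j(\xi^{s-1})-F_j(\xi^s)\geq w_s\ip{a^s}{g^s}-\tfrac L2w_s^2\|g^s\|^2\,.
\]
Both together give (ii). The first gives (iii) by polarization, since $g^s-b^s=a^s$.

(iv) By \eqref{eq:minorant}, $V_j(a)\leq\sum_sw_s\|a^s-\nabla F_j(u_{j-1})\|^2\leq2L(F_j-A_j)(u_{j-1})\leq2Le_j$. Finally, $F_j-A^s\geq\frac\mu2\|\cdot-\xi^{s-1}\|^2$, and the values of the right-hand side at $u_{j-1}$ and $u_{j+1}$ add up to at least $\frac\mu4\|g_j\|^2$.
\end{proof}

The next lemma is where the shape of the weights matters. It uses that neighbouring weights differ by a factor of at most $2$, and that $w_1=w_S\leq2^{-n}$.

\begin{lemma}[Sampling]\label{lem:sampling}
For $1\leq j\leq N$,
\[
e_j\leq4\sum_sw_s\big(|\ip{a^s-a_j}{g_j}|+|\ip{b^s-b_j}{g_j}|\big)+3\big(V_j(a)+V_j(b)+V_j(g)\big)+9\cdot2^{-n}\rho_{j-1}^2\,.
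\]
\end{lemma}
\begin{proof}
Set $w_0:=w_{S+1}:=0$. For $0\leq t\leq S$, let $(\psi,c^t,\pi_t)$ stand for either $(F_j,a^{t+1},w_{t+1})$ or $(P,b^t,w_t)$. In both cases $c^t\in\partial\psi(\xi^t)$, and $e_j$ is the sum over the two cases of
\begin{equation}\label{eq:twoends}
\sum_t\pi_t\Big(\psi(\xi^0)+\psi(\xi^S)-2\psi(\xi^t)-\ip{c^t}{\xi^0+\xi^S-2\xi^t}\Big)\,.
\end{equation}
This expression does not change if we subtract a linear function from $\psi$ and its slope from every $c^t$. We may thus replace $c^t$ by $a^{t+1}-a_j$ and by $b^t-b_j$, respectively.

By convexity, $|\psi(\xi^s)-\psi(\xi^{s-1})|\leq w_s\big(|\ip{c^{s-1}}{g^s}|+|\ip{c^s}{g^s}|\big)$. Moreover, $\xi^0+\xi^S-2\xi^t=\sum_s\pm w_sg^s$, and
\[
|\ip{c^t}{g^s}|\leq m_t+\tfrac12\|g^s-g_j\|^2\,,\qquad\text{where }m_t:=|\ip{c^t}{g_j}|+\tfrac12\|c^t\|^2\,.
\]
Hence \eqref{eq:twoends} is at most $\sum_t(w_t+w_{t+1}+\pi_t)m_t+\frac32V_j(g)$. If $\pi_t>0$, the coefficient of $m_t$ is at most $4\pi_t$. In each case there is exactly one index with $\pi_t=0$, and its coefficient is at most $2^{-n}$. By Lemma~\ref{lem:turn}(i), the vectors $g^s$ and $a^1+b^0$ have norm at most $\rho_{j-1}$. By Lipschitz continuity, so do all differences $a^s-a^t$, and therefore
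\[
\|b^0-b^s\|=\|(a^1+b^0)-g^s+(a^s-a^1)\|\leq3\rho_{j-1}\,.
\]
The two exceptional values of $m_t$ are thus at most $\frac32\rho_{j-1}^2$ and $\frac{15}2\rho_{j-1}^2$. Adding the two cases gives the claim.
\end{proof}

To compare different turns, we extend all sequences to $j\in\Z$. We call the turns $1\leq j\leq N$ \emph{active} and the others \emph{idle}. For idle $j$ we set $u_{j+1}=u_{j-1}$ and $\nu_{j+1}=\nu_{j-1}$, and
\[
a_j:=\nabla F_j(u_{j+1})\,,\qquad b_j:=\nu_{j+1}\,,\qquad g_j:=a_j+b_j\,,\qquad\sigma_j:=\|g_j\|\,.
\]
We let $A_j$ and $B_j$ be the affine minorants of $F_j$ and $P$ with these slopes that are exact at $u_{j+1}$, and $\ell_j:=A_j+B_j$. Then $e_j=0$, and we set the variances to zero. The displacement
\[
d_j:=u_{j-1}-u_{j+1}
\]
equals $g_j$ for active $j$ and vanishes for idle $j$. Note that $\sigma_j^2+\sigma_{j+1}^2$ equals $\rho_0^2$ for $j<0$ and $\rho_N^2$ for $j>N$. By Lemma~\ref{lem:turn}(i), for all $j\in\Z$,
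\[
\|\nabla F(u_{j+1},u_j)+\nu_{j+1}\|\leq\sigma_j\leq\|\nabla F(u_{j-1},u_j)+\nu_{j-1}\|\,,\qquad\|d_j\|\leq\|g_j\|\leq\sigma_j\leq\bar\rho\,.
\]
It follows that $\|\nabla F(u_j,u_{j+1})+\nu_j\|\leq\sigma_{j-1}+L\sigma_j$, and so
\begin{equation}\label{eq:speed}
\sigma_{j+1}\leq\sigma_{j-1}+L\bar\rho\quad(j\in\Z)\,,\qquad\rho_j^2\leq2\sigma_{j-1}^2+2\sigma_j^2\quad(1\leq j\leq N)\,.
\end{equation}

For $i-j$ odd and $\tau$ odd we define the nonnegative \emph{gaps}
\[
G(i,j):=(\Phi_j-\ell_j)(u_i)\,,\qquad E(i,j):=G(i,j)+G(j,i)\,,\qquad\cE(\tau):=\sum_{j\in\Z}E(j+\tau,j)\,.
\]
The last sum has finitely many nonzero terms. We have $\cE(-\tau)=\cE(\tau)$ and $\cE(1)=\sum_je_j$. Since $F$ is antisymmetric, its values cancel in $E$:
\begin{equation}\label{eq:cancel}
E(i,j)=P(u_i)+P(u_j)-\ell_j(u_i)-\ell_i(u_j)\geq-A_j(u_i)-A_i(u_j)\,.
\end{equation}

\begin{lemma}[Lag identity]\label{lem:lag}
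For every $m\geq0$,
\begin{equation}\label{eq:lag}
\cE(2m+1)=\cE(1)+\sum_{r=1}^m\ \sum_{j=1-2r}^{0}\ip{g_j}{d_{j+2r}}-\sum_{r=1}^m\ \sum_{j=N+1}^{N+2r}\ip{g_j}{d_{j-2r}}\,.
\end{equation}
In particular, $\cE(\tau)\leq\cE(1)+\tau^2\bar\rho^2$ for all odd $\tau$.
\end{lemma}
\begin{proof}
Let $\gamma_j:=P(u_j)-\ell_j(u_{j+1})$. By \eqref{eq:cancel},
\[
\cE(\tau)=\sum_j(\gamma_j+\gamma_{j+\tau})+\sum_j\ip{g_j}{2u_{j+1}-u_{j+\tau}-u_{j-\tau}}\,.
\]
For idle $j$ we have $\gamma_j=P(u_j)-P(u_{j+1})-F(u_{j+1},u_j)$. Hence $\gamma_j+\gamma_{j+1}=0$ whenever $j$ and $j+1$ are both idle. The first sum is therefore finite, and it does not depend on the odd number $\tau$, because $\sum_j(\gamma_{j+2}-\gamma_j)$ telescopes to zero. Consequently,
\[
\cE(2r+1)-\cE(2r-1)=\sum_j\ip{g_j}{d_{j+2r}-d_{j-2r}}=\sum_j\ip{g_j-d_j}{d_{j+2r}-d_{j-2r}}\,,
\]
where we used $\sum_j\ip{d_j}{d_{j+2r}}=\sum_j\ip{d_j}{d_{j-2r}}$. Only idle $j$ contribute to the last sum, and summing over $r$ gives \eqref{eq:lag}. Each double sum in \eqref{eq:lag} has $m(m+1)$ terms of size at most $\bar\rho^2$.
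\end{proof}

\begin{lemma}[Averaging gradients]\label{lem:averaging}
Let $j\in\Z$ and let $(\pi_r)_{r\in\Z}$ be a probability vector. Put $\bar u:=\sum_r\pi_ru_{j+2r}$ and $\bar a:=\sum_r\pi_ra_{j+2r}$. Then
\[
\|\bar a-\nabla F(u_{j+1},\bar u)\|^2\leq2L\sum_r\pi_rE(j+2r,j+1)\,.
\]
\end{lemma}
\begin{proof}
All sequences take finitely many values, so these are finite convex combinations. As $F$ is concave in its second argument, $\bar A:=\sum_r\pi_rA_{j+2r}$ is an affine minorant of $F(\cdot,\bar u)$, with slope $\bar a$. Also, $F(u_{j+1},\bar u)=-F_{j+1}(\bar u)\leq-A_{j+1}(\bar u)$. By \eqref{eq:cancel},
\[
F(u_{j+1},\bar u)-\bar A(u_{j+1})\leq-\sum_r\pi_r\big(A_{j+1}(u_{j+2r})+A_{j+2r}(u_{j+1})\big)\leq\sum_r\pi_rE(j+2r,j+1)\,.
\]
The claim follows from \eqref{eq:minorant}.
\end{proof}

We can now prove the key estimate. The total linearization error is bounded independently of the number of turns.

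\begin{lemma}[Summability of the errors]\label{lem:key}
There is an absolute constant $T\geq1$ such that, if $L\leq\frac1{4T}$, then
\[
\cE(1)=\sum_{j=1}^Ne_j\leq T^2\bar\rho^2\qquad\text{and}\qquad\mu\sum_{j=1}^N\rho_j^2\leq C\bar\rho^2\,.
\]
\end{lemma}
\begin{proof}
Let $T\geq1$ and $L\leq\frac1{4T}$. Until $T$ is fixed at the end, the constants $C$ do not depend on it. We split the displacements into low and high frequencies, $d=Rd+Q^2d$, with the filters of Lemma~\ref{lem:filters}. In particular,
\begin{equation}\label{eq:low}
(Rd)_j=\sum_{\tau\text{ odd}}h_\tau u_{j+\tau}\,,\qquad\sum_\tau h_\tau=0\,.
\end{equation}
We write $\|\cdot\|_2$ for the $\ell^2$ norm of a sequence and set $\Gamma:=\cE(1)/T+T\bar\rho^2$. Lemma~\ref{lem:lag}, Lemma~\ref{lem:filters}(ii) and Lemma~\ref{lem:turn}(iv) give
\begin{equation}\label{eq:gamma}
\sum_j\sum_\tau|h_\tau|G(j+\tau,j)\leq\sum_\tau|h_\tau|\cE(\tau)\leq C\Gamma\,,\qquad L\sum_r|Q_r|\cE(2r-1)\leq C\Gamma\,,\qquad\sum_jV_j(a)\leq\Gamma\,.
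\end{equation}

\emph{Step 1: high frequencies of the gradients.} Since $\sum_rQ_r=0$, the positive and negative parts of $(Q_r)_r$ have the same mass $\beta\leq C$. Apply Lemma~\ref{lem:averaging} to both parts, divided by $\beta$. The two resulting points $\bar u$ differ by $(Qu)_j/\beta$. The Lipschitz continuity of $\nabla F$ then yields
\[
\|(Qa)_j\|^2\leq2L^2\|(Qu)_j\|^2+8L\beta\sum_r|Q_r|E(j+2r,j+1)\,.
\]
We sum over $j$ and use \eqref{eq:gamma}, together with $\|Qu\|_2\leq2T\|Qd\|_2$ from Lemma~\ref{lem:filters}(iii), to get
\begin{equation}\label{eq:higha}
\|Qa\|_2^2\leq\tfrac12\|Qd\|_2^2+C\Gamma\,.
\end{equation}

\emph{Step 2: high frequencies of the trajectory.} For active $j$ we have $d_j=a_j+b_j$. For idle $j$ we have $d_j=0$ and $(Q^2d)_j=-(Rd)_j$. Since $Q$ is symmetric,
\[
\|Qd\|_2^2=\sum_j\ip{d_j}{(Q^2d)_j}=\underbrace{\sum_j\ip{(Qa)_j}{(Qd)_j}}_{(\mathrm I)}+\underbrace{\sum_j\ip{b_j}{d_j-(Rd)_j}}_{(\mathrm{II})}+\underbrace{\sum_{j\text{ idle}}\ip{g_j}{(Rd)_j}}_{(\mathrm{III})}\,.
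\]
All series converge absolutely, because $d$ has finite support and the kernels are summable. By the Young inequality and \eqref{eq:higha}, $(\mathrm I)\leq\frac34\|Qd\|_2^2+C\Gamma$. For each $r$ there are at most $2|r|$ idle indices $j$ with $j+2r$ active, so $(\mathrm{III})\leq2\bar\rho^2\sum_r|r||R_r|\leq C\Gamma$.

To bound $(\mathrm{II})$, let $\Delta_j:=P(u_{j-1})-P(u_{j+1})$. Lemma~\ref{lem:turn}(iii) gives
\[
\ip{b_j}{d_j}\leq\Delta_j-\tfrac12\big(V_j(b)+V_j(g)-V_j(a)\big)\,,
\]
which also holds trivially for idle $j$. From \eqref{eq:low} and $0\leq(P-B_j)(u_{j+\tau})\leq G(j+\tau,j)$ we obtain
\[
\ip{b_j}{(Rd)_j}=\sum_\tau h_\tau B_j(u_{j+\tau})\geq(R\Delta)_j-\sum_\tau|h_\tau|G(j+\tau,j)\,,
\]
where we used Lemma~\ref{lem:filters}(iii) for the sequence $(P(u_j))_j$. As $\sum_rR_r=1$, we have $\sum_j(R\Delta)_j=\sum_j\Delta_j$, so the values of $P$ cancel. By \eqref{eq:gamma}, $(\mathrm{II})\leq C\Gamma-\frac12\sum_j\big(V_j(b)+V_j(g)\big)$. Altogether,
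\begin{equation}\label{eq:highd}
\|Qd\|_2^2+\sum_j\big(V_j(a)+V_j(b)+V_j(g)\big)\leq C\Gamma\,.
\end{equation}

\emph{Step 3: low frequencies.} Let $j$ be active. Since $|A^s-A_j|\leq(F_j-A^s)+(F_j-A_j)$, we have $\sum_sw_s|A^s-A_j|\leq2(F_j-A_j)$. In the same way, $\sum_sw_s|B^s-B_j|\leq2(P-B_j)$. By \eqref{eq:low}, $\ip{a^s-a_j}{(Rd)_j}=\sum_\tau h_\tau(A^s-A_j)(u_{j+\tau})$, and similarly for $b^s-b_j$. We write $g_j=(Rd)_j+(Q^2d)_j$ and apply the Young inequality to the second part to get
\[
\sum_sw_s\big(|\ip{a^s-a_j}{g_j}|+|\ip{b^s-b_j}{g_j}|\big)\leq2\sum_\tau|h_\tau|G(j+\tau,j)+\tfrac12V_j(a)+\tfrac12V_j(b)+\|(Q^2d)_j\|^2\,.
\]
Insert this into Lemma~\ref{lem:sampling} and sum over $j$. By \eqref{eq:gamma}, \eqref{eq:highd}, $\|Q^2d\|_2\leq\|Qd\|_2$ and $2^{-n}N\leq2$,
\[
\cE(1)\leq C_1\Gamma=\frac{C_1}T\,\cE(1)+C_1T\bar\rho^2
\]
for an absolute constant $C_1\geq1$. Fixing $T:=2C_1$ gives $\cE(1)\leq T^2\bar\rho^2$.

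With this choice $\Gamma\leq2T\bar\rho^2$. By Lemma~\ref{lem:turn}(iv) and $\mu\leq1$, we have $\mu\sigma_j^2\leq4e_j+V_j(g)$ for active $j$. The second claim now follows from \eqref{eq:highd} and \eqref{eq:speed}.
\end{proof}

Fix an integer $m\geq1$ with $m(m+1)\geq12T^2$, and set $c_0:=\min\big\{\frac1{4T},\frac1{48m}\big\}$.

\begin{lemma}[Residual analysis]\label{lem:residual}
If $L\leq c_0$, then $\rho_j\leq3\rho_i$ for all $0\leq i\leq j\leq N$, and
\[
\sum_{j=1}^Ne_j\leq C\rho_0^2\,,\qquad\mu N\rho_N^2\leq C\rho_0^2\,.
\]
\end{lemma}
\begin{proof}
We first show that $\bar\rho\leq3\rho_0$. Stopping the method at an index where the maximum is attained, we may assume for this purpose that $\rho_N=\bar\rho$. If $N<2m$, Lemma~\ref{lem:turn}(i) gives $\rho_N\leq e^{2mL}\rho_0\leq3\rho_0$.

Let $N\geq2m$ and $\tau:=2m+1$. For $j>N$ the minorant $\ell_j$ is exact at $u_{j-1}$, so
\[
\Phi_j(u_{j-\tau})-\Phi_j(u_{j-1})=G(j-\tau,j)+\sum_{r=1}^m\ip{g_j}{d_{j-2r}}\,.
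\]
We sum over $j>N$. The gaps add up to at most $\cE(\tau)$, and the inner products add up to the last double sum in \eqref{eq:lag}. Hence
\begin{equation}\label{eq:terminal}
\sum_{r=1}^m\ \sum_{j=N+1}^{N+2r}\big(\Phi_j(u_{j-2r-1})-\Phi_j(u_{j-2r+1})\big)\leq\cE(1)+m(m+1)\rho_0\bar\rho\,.
\end{equation}
In each term the index $i:=j-2r$ is active. Replacing $\Phi_j$ by $\Phi_i$ changes the term by at most $L\|u_j-u_i\|\|d_i\|\leq rL\bar\rho^2$. By \eqref{eq:speed}, $\sigma_j^2\leq\sigma_i^2+2rL\bar\rho^2$. Lemma~\ref{lem:turn}(ii) thus shows that the term is at least $\sigma_j^2-4mL\bar\rho^2$. Since $\sum_{j=N+1}^{N+2r}\sigma_j^2=r\rho_N^2$, dividing \eqref{eq:terminal} by $\frac12m(m+1)$ and using Lemma~\ref{lem:key} gives
\[
\bar\rho^2=\rho_N^2\leq2\rho_0\bar\rho+\Big(8mL+\frac{2T^2}{m(m+1)}\Big)\bar\rho^2\leq2\rho_0\bar\rho+\tfrac13\bar\rho^2\,.
\]
Hence $\bar\rho\leq3\rho_0$.

The setting is symmetric in the players, and $\nu_0,\nu_1$ were arbitrary subgradients. We may therefore start the argument after turn $i$, which gives $\rho_j\leq3\rho_i$. The remaining claims follow from Lemma~\ref{lem:key} and $N\rho_N^2\leq9\sum_{j=1}^N\rho_j^2$.
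\end{proof}

The next lemma uses the telescoping of payoffs that is familiar from the analysis of alternating regret \cite{bgp,hait}. The error term in it is controlled by Lemma~\ref{lem:residual}.

\begin{lemma}[Distance analysis]\label{lem:distance}
If $L\leq c_0$, then for all $t\leq2^n$ and $z=(x,y)\in\dom p\times\dom q$,
\[
\sum_{i=0}^{t-1}\big(\cL(x_{i+1},y)-\cL(x,y_i)\big)+\tfrac14\|z_t-z\|^2\leq\tfrac34\|z_0-z\|^2+C\rho_0^2\,.
\]
\end{lemma}
\begin{proof}
Take $N=2t$. For an active turn $j$ and a point $u$ in the space of the moving player,
\begin{align*}
\tfrac12\|u_{j+1}-u\|^2-\tfrac12\|u_{j-1}-u\|^2&=\ell_j(u)-\tfrac12\big(\ell_j(u_{j-1})+\ell_j(u_{j+1})\big)\\
&\leq\Phi_j(u)-\tfrac12\big(\Phi_j(u_{j-1})+\Phi_j(u_{j+1})\big)+\tfrac12e_j\,.
\end{align*}
When we add the two turns of a round, the value $\cL(x_{i+1},y_i)$ cancels. Summing over the rounds gives
\[
\sum_{i=0}^{t-1}\big(\cL(x_{i+1},y)-\cL(x,y_i)\big)+\tfrac12\|z_t-z\|^2\leq\tfrac12\|z_0-z\|^2+\tfrac12\big(\cL(z_t)-\cL(z_0)\big)+\tfrac12\sum_je_j\,.
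\]
We pass from $z_t$ to $z_0$ through $(x_0,y_t)$, using convexity in $x$ and concavity in $y$:
\[
\cL(z_t)-\cL(z_0)\leq\rho_N\|x_t-x_0\|+\rho_0\|y_t-y_0\|\leq4\rho_0\big(\|z_t-z\|+\|z_0-z\|\big)\,.
\]
The Young inequality and Lemma~\ref{lem:residual} conclude the proof.
\end{proof}

We now drop the normalization $\theta=1$ and collect what one stage achieves.

\begin{corollary}[One stage]\label{cor:stage}
There is an absolute constant $\alpha_0\geq36$ with the following property. Let $f$ be $\mu$-strongly convex-concave, and let $z^*$ be the zero of $M$. Suppose that $\theta L\leq c_0$ and $\theta\mu2^n\geq\alpha_0$. Let $z^+$ be the result of $2^n$ rounds of depth $n$ without anchor, started at $z_0\in\dom M$, and let $r:=\res(z_0)$. Then
\[
\res(z^+)\leq\tfrac18r\,,\qquad\|z^+-z^*\|\leq\tfrac12\|z_0-z^*\|+C\theta r\,,
\]
and every intermediate iterate $z$ satisfies $\res(z)\leq6r$ and $\|z-z^*\|\leq2\|z_0-z^*\|+C\theta r$.
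\end{corollary}
\begin{proof}
Rescale to $\theta=1$ and choose $\nu_0,\nu_1$ so that $\rho_0=r$. For $\alpha_0$ large enough, the two residual bounds follow from Lemma~\ref{lem:residual} and Lemma~\ref{lem:turn}(i).

Apply Lemma~\ref{lem:distance} with $z=z^*$. Its $i$-th summand is at least $\frac\mu2\|(x_{i+1},y_i)-z^*\|^2\geq0$. Starting the lemma after round $i$, we get
\begin{equation}\label{eq:fejer}
\|z_t-z^*\|^2\leq3\|z_i-z^*\|^2+Cr^2\qquad\text{for }0\leq i\leq t\leq2^n\,.
\end{equation}
The path travelled in a turn has length at most $3r$, so \eqref{eq:fejer} with $i=0$ gives the bound on the intermediate iterates. Bounding the smallest of the $2^n$ summands by their average, and using $\|x_{i+1}-x_i\|\leq3r$, we find an index $i$ with $\|z_i-z^*\|^2\leq\frac3{\alpha_0}\|z_0-z^*\|^2+Cr^2$. By \eqref{eq:fejer}, $\|z^+-z^*\|^2\leq\frac9{\alpha_0}\|z_0-z^*\|^2+Cr^2$, and $\frac9{\alpha_0}\leq\frac14$.
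\end{proof}

\subsection{Main Convergence Result}

\begin{theorem}[Convergence statement]\label{thm:main}
Suppose that $\zer M\neq\emptyset$, and let $z^*$ be the projection of $v$ onto $\zer M$. Let $(z^k)_k$ be generated by Algorithm~\ref{alg:main} with parameters satisfying \eqref{eq:parameters}. Then $z^k\to z^*$ strongly as $k\to+\infty$, and every iterate of stage $n$ satisfies
\[
\res(z^k)\leq25D\varepsilon_n\,,\qquad\text{where }D:=\|v-z^*\|+\|z^0-v\|+\frac{\res(z^0)}{\varepsilon_{n_0}}\,.
\]
\end{theorem}
\begin{proof}
Denote by $\res_n$ the residual of $M+\varepsilon_n(I-v)$ and by $z_n^*$ its zero. Let $\hat z_n$ be the starting point of stage $n$, and $r_n:=\res_n(\hat z_n)$. By \eqref{eq:parameters}, $\theta(L+\varepsilon_n)\leq c_0$ and $\theta\varepsilon_n2^n\geq\alpha_0$ for all $n\geq n_0$. Hence Corollary~\ref{cor:stage} applies to \eqref{eq:regularized} in every stage. Strong monotonicity and \eqref{eq:tikhonov} give, for all $z\in\dom M$,
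\begin{equation}\label{eq:toanchor}
\|z-v\|\leq\|z_n^*-v\|+\|z-z_n^*\|\leq D+\res_n(z)/\varepsilon_n\,.
\end{equation}

We claim that $r_n\leq2D\varepsilon_n$. This holds for $n=n_0$ by the definition of $D$. If it holds for $n$, then by Corollary~\ref{cor:stage}, \eqref{eq:toanchor} and $\varepsilon_n\leq2\varepsilon_{n+1}$,
\[
r_{n+1}\leq\frac{r_n}8+(\varepsilon_n-\varepsilon_{n+1})\Big(D+\frac{r_n}{8\varepsilon_n}\Big)\leq\frac{r_n}4+D\varepsilon_{n+1}\leq2D\varepsilon_{n+1}\,.
\]
Every iterate $z$ of stage $n$ therefore has $\res_n(z)\leq12D\varepsilon_n$ and, by \eqref{eq:toanchor}, $\|z-v\|\leq13D$. This gives $\res(z)\leq25D\varepsilon_n$.

For the strong convergence, Corollary~\ref{cor:stage} yields
\[
\|\hat z_{n+1}-z_{n+1}^*\|\leq\tfrac12\|\hat z_n-z_n^*\|+C\theta r_n+\|z_n^*-z_{n+1}^*\|\,.
\]
The last two terms tend to zero, since $r_n\to0$ and $z_n^*\to z^*$ by \eqref{eq:tikhonov}. Hence $\|\hat z_n-z_n^*\|\to0$. All iterates of stage $n$ lie within $2\|\hat z_n-z_n^*\|+C\theta r_n$ of $z_n^*$, so $z^k\to z^*$.
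\end{proof}

\begin{remark}[The initial residual]\label{rmk:start}
One preliminary round without anchor, started at any point $\tilde z\in H\times K$, produces a point $z^0\in\dom M$ with $\|z^0-z^*\|+\theta\res(z^0)\leq C\|\tilde z-z^*\|$. Indeed, proximal gradient steps are nonexpansive, so a step of $x$ increases $\|x-x^*\|$ by at most $\theta w_sL\|y-y^*\|$, and likewise for $y$. The whole round thus stays within $C\|\tilde z-z^*\|$ of $z^*$. Since $w_n\geq\frac14$, this bounds $\theta\|g^n\|$ in both turns. Lemma~\ref{lem:turn}(i) and the Lipschitz continuity of $\nabla f$ then bound the residual. Hence the rates below can be expressed through initial distances alone.
\end{remark}

\subsection{Choices of \texorpdfstring{$\varepsilon_n$}{epsilon}}

\paragraph{Linear:} Roughly $2^n$ rounds have been performed in stage $n$. The choice $\varepsilon_n=\frac\alpha{\theta2^n}$ is therefore a piecewise constant version of the linear choice in \cite{bc}.

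\begin{corollary}\label{cor:linear}
Let $\zer M\neq\emptyset$, $\alpha\geq\alpha_0$, $\theta:=\frac{c_0}{2L}$ and $\varepsilon_n:=\frac\alpha{\theta2^n}$. Let $n_0$ be the smallest integer with $\varepsilon_{n_0}\leq L$. Then Algorithm~\ref{alg:main} converges strongly to the projection $z^*$ of $v$ onto $\zer M$, and for all $k\geq2$,
\[
\res(z^k)\leq C_\alpha\big(L\|v-z^*\|+L\|z^0-v\|+\res(z^0)\big)\,\frac{\log k}k\,,
\]
where $C_\alpha$ depends only on $\alpha$.
\end{corollary}
\begin{proof}
The conditions \eqref{eq:parameters} hold, $\varepsilon_{n_0}>\frac L2$, and $n_0$ depends only on $\alpha$. Stage $n$ consists of $4n2^n$ steps. If step $k$ belongs to it, then $k\leq8n2^n$, and $k\geq2^n$ unless $n=n_0$. Hence $2^{-n}\leq8\max\{n_0,\log_2k\}/k$, and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{No anchor:} Under strong convexity the anchor can be omitted and the depth kept fixed. The method is then plain proximal GDA with a periodic schedule of step sizes.

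\begin{corollary}\label{cor:strong}
Let $f$ be $\mu$-strongly convex-concave with $\mu>0$, let $z^*$ be the zero of $M$, and let $\kappa:=L/\mu$. Set $\theta:=c_0/L$ and $n:=\lceil\log_2(\alpha_0\kappa/c_0)\rceil$. Repeating the round of depth $n$ without anchor from $z^0\in\dom M$ gives
\[
\mu\|z^k-z^*\|\leq\res(z^k)\leq48\exp\Big(-\frac{c\,k}{\kappa\log(2\kappa)}\Big)\res(z^0)\qquad\text{for all }k\geq0\,.
\]
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:stage}, each block of $4n2^n\leq C\kappa\log(2\kappa)$ steps divides the residual by at least $8$. Inside a block, the residual exceeds its initial value by a factor of at most $6$.
\end{proof}

With neither an anchor nor strong convexity, no prescribed nonnegative step sizes make the last iterate converge, already for $f(x,y)=xy$ \cite{sa}. The averages nevertheless have a small gap.

\begin{corollary}\label{cor:ergodic}
Let $\theta:=c_0/L$. Run $2^n$ rounds of depth $n$ without anchor from $z^0\in\dom M$, that is, $k=4n2^n$ steps. Put $\bar x:=2^{-n}\sum_{i=1}^{2^n}x_i$ and $\bar y:=2^{-n}\sum_{i=0}^{2^n-1}y_i$. Then, for all $z=(x,y)\in\dom p\times\dom q$,
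\[
\cL(\bar x,y)-\cL(x,\bar y)\leq C\Big(L\|z^0-z\|^2+\frac{\res(z^0)^2}L\Big)\frac{\log k}k\,.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:distance} to $\theta\cL$ with $t=2^n$. Then use Jensen's inequality and $2^{-n}\leq4k^{-1}\log_2k$.
\end{proof}

\section{Necessity of the Logarithm}

In this section $p=q=0$, there is no anchor, and both players use in every turn the steps $\theta w_1,\dots,\theta w_S$. The number $S\geq1$, the total step $\theta>0$ and the weights $w_s>0$ with sum $1$ are now \emph{arbitrary}. We show that Corollary~\ref{cor:strong} is the best possible for such methods.

\subsection{A Cycling Example}

A short pattern must contain a step, not too small, that is much longer than all the later steps together. We hide a kink of $f$ inside this step. The method feels the kink only through the later steps, which have too little weight to react to it.

\begin{lemma}\label{lem:cycle}
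Let $\theta=1$, $\eta\in(0,1]$ and $0<\mu\leq(\eta/120)^{4S+2}$. There is an $\eta$-smooth, $\mu$-strongly convex-concave function on $\R^2\times\R^2$ for which the method has a nonconstant periodic orbit.
\end{lemma}
\begin{proof}
We identify $\R^2$ with $\mathbb C$. Let $J:=2\lceil4\pi/\eta\rceil\leq28/\eta$, let $u_j:=e^{2\pi\ii j/J}$ for $j\in\Z/J\Z$, and let $\beta:=2\sin(2\pi/J)\in[\frac\eta4,\frac\eta2]$. Then $u_{j+1}-u_{j-1}=\ii\beta u_j$, and $1-\ip{u_i}{u_j}\geq\beta^2/2$ for distinct $i,j$ of the same parity. We construct $f$ so that turn $j$ moves $u_{j-1}$ to $u_{j+1}$.

\emph{Parameters.} Put $t_r:=w_{r+1}+\dots+w_S$, so that $t_0=1$ and $t_S=0$, and put $\epsilon:=\beta^2/800\geq(\eta/120)^2$. Let $s\geq0$ be the first index with $t_{s+1}\leq\epsilon t_s$. Then $t_s\geq\epsilon^{S-1}$. Set
\[
W:=\frac8{t_s\beta^2}\,,\qquad\gamma:=\frac\eta{8JW^2}\,.
\]
We have $1\leq W\leq\epsilon^{-S}/100$, $Wt_{s+1}\leq\frac1{100}$ and $\gamma W\leq1$. Moreover, $\gamma/100\geq\frac{100}{224}\eta^2\epsilon^{2S}\geq\mu$.

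\emph{The orbit.} For $\zeta\in\mathbb C$ define $\xi^0:=u_{-1}$ and
\begin{equation}\label{eq:orbit}
\xi^r:=\xi^{r-1}-w_r(-\ii\beta+\mu\xi^{r-1}+\zeta_r)\,,\qquad\zeta_r:=\begin{cases}\zeta&\text{if }r\leq s+1\,,\\\gamma Wu_1&\text{if }r>s+1\,.\end{cases}
\end{equation}
Compare $\xi^r$ with the point $\bar\xi^r:=t_ru_{-1}+(1-t_r)u_1$ of the chord. By induction,
\[
\xi^r-\bar\xi^r=-\sum_{l\leq r}w_l(\mu\bar\xi^{l-1}+\zeta_l)\prod_{l<i\leq r}(1-\mu w_i)\,,
\]
where the products lie in $[1-\mu,1]$. We choose the unique $\zeta$ for which $\xi^S=u_1$. It satisfies $(1-\mu)(1-t_{s+1})|\zeta|\leq\mu+\gamma Wt_{s+1}\leq\gamma/50$. Hence $|\zeta|\leq\gamma/40$ and $|\xi^r-\bar\xi^r|\leq\gamma/20\leq1/(20W)$ for all $r$.

Divide the intended points of turn $j$ into early and late ones:
\[
\cA_j:=\{u_j\xi^r:r\leq s\}\ni u_{j-1}\,,\qquad\cC_{j+1}:=\{u_j\xi^r:r>s\}\ni u_{j+1}\,.
\]
Let $\delta_i(a):=W(1-\ip{u_i}a)$. A point of $\cC_j$ lies within $1/(10W)$ of $u_j$. A point of $\cA_j$ lies within $1/(10W)$ of a convex combination of $u_{j-1}$ and $u_{j+1}$ with weight at least $t_s$ on $u_{j-1}$. Since $Wt_s\beta^2/2=4$, the following relations hold up to an error of at most $\frac1{10}$:
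\begin{itemize}
\item On $\cC_j$, we have $\delta_j=0$, and $\delta_i\geq4$ if $i\neq j$ and $i-j$ is even.
\item On $\cA_j$, for $i-j$ odd, we have $\delta_i\geq0$, and $\delta_i\geq4$ unless $i=j-1$.
\end{itemize}

\emph{The function.} Recall that $x$ moves in the odd turns. Define
\[
\begin{aligned}
\Lambda_j(x,y)&:=\phantom{-}\ip{u_j\zeta}x+\gamma(\delta_j(y)-1)\,,&X_j\times Y_j&:=\cA_j\times\cC_j&&\text{for odd }j\,,\\
\Lambda_j(x,y)&:=-\ip{u_j\zeta}y-\gamma(\delta_j(x)-1)\,,&X_j\times Y_j&:=\cC_j\times\cA_j&&\text{for even }j\,.
\end{aligned}
\]
Let $i\neq j$, $x\in X_j$ and $y\in Y_i$. As $|x|,|y|\leq2$, the terms containing $\zeta$ contribute at most $\frac1{10}$ in absolute value to $(\Lambda_j-\Lambda_i)(x,y)/\gamma$. The remaining terms are
\[
\begin{array}{ll}
\delta_j(y)-\delta_i(y)\geq3.8&\text{if $i$ and $j$ are odd}\,,\\
\delta_i(x)-\delta_j(x)\geq3.8&\text{if $i$ and $j$ are even}\,,\\
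\delta_j(y)+\delta_i(x)-2\geq1.8&\text{if $j$ is odd and $i$ is even}\,,\\
2-\delta_j(x)-\delta_i(y)\geq1.8&\text{if $j$ is even and $i$ is odd}\,.
\end{array}
\]
In the third case we used that $i=j-1$ and $j=i-1$ cannot both hold modulo $J$. Thus $\Lambda_j-\Lambda_i\geq\gamma$ on $X_j\times Y_i$. Lemma~\ref{lem:interpolation}, with $\Theta=\gamma W$, provides a convex-concave, $\frac\eta4$-smooth function $\tilde f$ with $\nabla\tilde f=\nabla\Lambda_j$ on $X_j\times Y_j$. The function
\[
f(x,y):=\beta\ip x{-\ii y}+\tfrac\mu2|x|^2-\tfrac\mu2|y|^2+\tilde f(x,y)
\]
is $\eta$-smooth and $\mu$-strongly convex-concave.

In turn $j$ the opponent rests at $u_j\in\cC_j\cap\cA_{j+1}$. If the moving player is in $\cA_j$, the pair lies in $X_j\times Y_j$, and $\tilde f$ contributes $u_j\zeta$ to the gradient of that player's loss. If the moving player is in $\cC_{j+1}$, the pair lies in $X_{j+1}\times Y_{j+1}$, and the contribution is $\gamma Wu_{j+1}$. The bilinear term contributes $-\ii\beta u_j$. Hence turn $j$ is \eqref{eq:orbit} multiplied by $u_j$, and the orbit of $(u_0,u_1)$ is periodic.
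\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\kappa=L/\mu$ exceed a suitable absolute constant. Let $S$, $\theta$ and $w_1,\dots,w_S$, which may depend on $L$ and $\mu$, be such that the method converges to the saddle point from every starting point, for every $L$-smooth, $\mu$-strongly convex-concave function on $\R^2\times\R^2$. Then, for $f(x,y)=\frac\mu2(|x|^2-|y|^2)$ and every multiple $k$ of $2S$,
\[
\|z^k-z^*\|\geq\exp\Big(-\frac{C\,k}{\kappa\log\kappa}\Big)\|z^0-z^*\|\,.
\]
\end{theorem}
\begin{proof}
Let $\Pi(\lambda):=\prod_s(1-\theta w_s\lambda)$. For the function in the statement, a round multiplies $z$ by $\Pi(\mu)$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
0<1-\Pi(\mu)\leq\min\Big\{\frac12,\frac{CS}{\kappa\log\kappa}\Big\}\,.
\end{equation}

For $\lambda\in[\mu,L/2]$, consider $\frac\lambda2(|x|^2-|y|^2)+\frac L2\ip xy$. With $\Pi=\Pi(\lambda)$ and $\beta:=(1-\Pi)L/(2\lambda)$, a round reads $x^+=\Pi x-\beta y$, $y^+=\Pi y+\beta x^+$. The corresponding $2\times2$ matrix has determinant $\Pi^2$ and trace $2\Pi-\beta^2$. Convergence forces $|\Pi|<1$ and $\beta^2<4$, so
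\begin{equation}\label{eq:pi}
|\Pi(\lambda)|<1\quad\text{and}\quad1-\Pi(\lambda)<4\lambda/L\qquad\text{for all }\lambda\in[\mu,L/2]\,.
\end{equation}
In particular $1-\Pi(\mu)<4/\kappa$, which gives \eqref{eq:goal} if $S\geq\log\kappa$.

Suppose now that $S<\log\kappa$. By \eqref{eq:pi}, $\Pi$ has no root in $[\mu,L/4]$, so each step is either larger than $1/\mu$ or smaller than $4/L$. Passing from $\lambda=\mu$ to $\lambda=2\mu$ multiplies the modulus of the corresponding factor of $\Pi$ by at least $2$ in the first case, and by at least $1-8/\kappa$ in the second. A step of the first kind would thus give $|\Pi(2\mu)|\geq2(1-8/\kappa)^{S+1}>1$, contradicting \eqref{eq:pi}. Hence all steps are smaller than $4/L$, and
\[
\max\{1-4/\kappa,\,1-\theta\mu\}\leq\Pi(\mu)\leq e^{-\theta\mu}\,.
\]
For large $\kappa$ this implies $\eta:=\theta L/5\leq1$.

If we had $\theta\mu\leq(\eta/120)^{4S+2}$, then Lemma~\ref{lem:cycle}, after dividing its function by $\theta$, would give an admissible problem with a periodic orbit. Therefore $5\eta/\kappa=\theta\mu>(\eta/120)^{4S+2}$, and so $\log\kappa\leq7S\log(120/\eta)\leq CS/\eta$. We conclude that $1-\Pi(\mu)\leq5\eta/\kappa\leq CS/(\kappa\log\kappa)$.
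\end{proof}

\section{Conclusion}

For convex-concave minimax problems, anchored GDA with positive steps matches the strong convergence of the anchored Extra-Gradient method and, up to a logarithm, its residual decay. It stores only the current point and the anchor, and it allows constraints. Without the anchor, the best repeated pattern of positive steps has complexity of exact order $\kappa\log\kappa\,\log\frac1\epsilon$ on strongly convex-concave problems.

These results have two limitations. First, the constants $c_0$ and $\alpha_0$ are absolute, but the values produced by our proof are conservative, and we make no claim about practical performance. Second, Theorem~\ref{thm:lower} concerns one pattern repeated in every turn. We have not proved that the logarithm is needed for arbitrary nonnegative schedules in \eqref{eq:gda}, nor that it is needed in Corollary~\ref{cor:linear}.

\appendix
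\section{Appendix}

\subsection{Filters}

A summable real kernel $(Q_r)_{r\in\Z}$ acts on bounded sequences $(u_j)_{j\in\Z}$ by $(Qu)_j:=\sum_rQ_ru_{j+2r}$. This operation does not mix even and odd terms, which may thus lie in different Hilbert spaces.

\begin{lemma}\label{lem:filters}
For every $T\geq1$ there are even kernels $Q$ and $R$ with the following properties, where $h_{2r-1}:=R_r-R_{r-1}$.
\begin{enumerate}
\item[(i)] $Q^2+R=I$, $\sum_rQ_r=0$, $\sum_rR_r=1$, $\sum_\tau h_\tau=0$, and $Q$ has norm at most $1$ on $\ell^2$.
\item[(ii)] $\sum_r(1+|r|)^i\big(|Q_r|+|R_r|+T|h_{2r-1}|\big)\leq CT^i$ for $i=0,1,2$.
\item[(iii)] If $d_j:=u_{j-1}-u_{j+1}$ has finite support, then $(Rd)_j=\sum_\tau h_\tau u_{j+\tau}$ and $\|Qu\|_2\leq2T\|Qd\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an even $C^\infty$ function $\chi\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $Q$ and $R$ have the Fourier series $1-\chi(T\omega)$ and $(2\chi-\chi^2)(T\omega)$ for $\omega\in[-\pi,\pi]$. This gives (i).

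There are Schwartz functions $\phi_1,\phi_2$, independent of $T$, such that $Q_r=\mathbf 1_{\{r=0\}}-\frac1T\phi_1(r/T)$ and $R_r=\frac1T\phi_2(r/T)$. Hence $|Q_r-\mathbf 1_{\{r=0\}}|$, $|R_r|$ and, by the mean value theorem, $T|h_{2r-1}|$ are at most $\frac CT(1+|r|/T)^{-4}$. This gives (ii).

The first claim in (iii) is summation by parts. For the second, the sequence $Qu$ is summable, since $(Qu)_j=\sum_rQ_r(u_{j+2r}-u_j)$ and $\sum_j\|u_{j+2r}-u_j\|\leq|r|\sum_j\|d_j\|$. Take Fourier series in $(Qd)_j=(Qu)_{j-1}-(Qu)_{j+1}$, for each parity separately. Up to a factor of modulus one, this gives $\widehat{Qd}(\omega)=(1-e^{\ii\omega})\widehat{Qu}(\omega)$. The left-hand side vanishes for $|\omega|\leq1/T$, and $|1-e^{\ii\omega}|\geq\frac2{\pi T}$ for $1/T\leq|\omega|\leq\pi$. Plancherel's theorem concludes the proof.
\end{proof}

\subsection{Smooth Convex-Concave Interpolation}

The following construction applies Nesterov's smoothing \cite{nesterov} to the value of a matrix game.

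\begin{lemma}\label{lem:interpolation}
For $j=1,\dots,J$, let $\Lambda_j(x,y)=l_j(x)-l_j'(y)$, where $l_j$ and $l_j'$ are affine with slopes of norm at most $\Theta$. Let $X_j$ and $Y_j$ be finite nonempty sets. Suppose that $\Lambda_j-\Lambda_i\geq\gamma>0$ on $X_j\times Y_i$ whenever $i\neq j$. Then there is a convex-concave, $(2J\Theta^2/\gamma)$-smooth function $\tilde f$ with $\nabla\tilde f=\nabla\Lambda_j$ on $X_j\times Y_j$ for all $j$.
\end{lemma}
\begin{proof}
Set $m_{jj}:=0$. For $i\neq j$, the hypothesis allows us to choose $m_{ij}$ such that
\begin{equation}\label{eq:mij}
l_j'(y)-l_i'(y)+\tfrac\gamma2\leq m_{ij}\leq l_j(x)-l_i(x)-\tfrac\gamma2\qquad\text{for all }x\in X_j\,,\ y\in Y_i\,.
\end{equation}
With $\pi$ and $\pi'$ ranging over the unit simplex of $\R^J$, define
\[
\tilde f(x,y):=\max_\pi\min_{\pi'}\ \sum_i\pi_il_i(x)-\sum_j\pi_j'l_j'(y)+\sum_{i,j}m_{ij}\pi_i\pi_j'-\tfrac\gamma4\|\pi\|^2+\tfrac\gamma4\|\pi'\|^2\,.
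\]
This is a maximum of affine functions of $x$ and, by the minimax theorem, a minimum of affine functions of $y$. It is therefore convex-concave.

The inner saddle point $(\pi,\pi')$ solves a $\frac\gamma2$-strongly monotone variational inequality. Hence it is unique and $(2\sqrt J\Theta/\gamma)$-Lipschitz continuous in $(x,y)$. By Danskin's theorem, $\nabla\tilde f=\big(\sum_i\pi_i\nabla l_i,-\sum_j\pi_j'\nabla l_j'\big)$, which gives the smoothness constant.

Finally, let $(x,y)\in X_j\times Y_j$. By \eqref{eq:mij}, for all $i\neq j$,
\[
l_i(x)+m_{ij}\leq l_j(x)-\tfrac\gamma2\,,\qquad-l_i'(y)+m_{ji}\geq-l_j'(y)+\tfrac\gamma2\,.
\]
These are the optimality conditions for $\pi$ and $\pi'$ both being the $j$-th vertex of the simplex. Thus $\nabla\tilde f(x,y)=\nabla\Lambda_j$.
\end{proof}

\end{document}
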